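\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\allowdisplaybreaks[3]
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EI}{\mathbb{E}\!\left[\mathrm{I}\right]}
\DeclareMathOperator{\Ei}{Ei}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Ergodic MIMO Mutual Information:\\A Short Proof by Polynomial Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbf{H}$ be an $m\times n$ channel matrix with independent standard complex Gaussian entries, and let $1/t>0$ be the SNR. In 2019, Wei evaluated the mean of the mutual information $\mathrm{I}=\ln\det\left(\mathbf{I}_{m}+\mathbf{HH}^{\dag}/t\right)$ as
\begin{equation*}
\EI=\sum_{k=0}^{n+m-3}a_{k}t^{k}+\e^{t}\Ei(-t)\sum_{k=0}^{n+m-2}b_{k}t^{k},
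\end{equation*}
with explicit constants $a_{k}$ and $b_{k}$. We give a short proof of this formula, including the constants, for all dimensions and all $t>0$. The mean number of eigenvalues of $\mathbf{HH}^{\dag}$ above a level $x\geq0$ is $\e^{-x}Q(x)$ for a polynomial $Q$. When $Q(x)$ is divided by $x+t$, the quotient yields the first sum and the remainder yields the second.
\end{abstract}

\section{Introduction}
The ergodic capacity of a fast fading Multiple-Input-Multiple-Output (MIMO) Rayleigh channel, known at the receiver only, is the mean of the mutual information~\cite{Telatar}
\begin{equation}\label{eq:I}
\mathrm{I}=\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right).
\end{equation}
In~(\ref{eq:I}), the $m\times n$ matrix $\mathbf{H}$ has independent, circularly symmetric complex Gaussian entries of unit variance, and $t>0$ is the reciprocal of the Signal-to-Noise Ratio (SNR). Since $\mathbf{HH}^{\dag}$ and $\mathbf{H}^{\dag}\mathbf{H}$ have the same nonzero eigenvalues, we take $1\leq m\leq n$ throughout. We also write
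\begin{equation*}
\alpha=n-m,\qquad d=n+m-2.
\end{equation*}

Telatar~\cite[Theorem 2]{Telatar} expressed the mean as
\begin{equation}\label{eq:T}
\EI=m\int_{0}^{\infty}\ln\left(1+\frac{x}{t}\right)p(x)\dd x,
\end{equation}
where
\begin{equation}\label{eq:p}
p(x)=\frac{x^{\alpha}\e^{-x}}{m}\sum_{k=0}^{m-1}\frac{k!}{(k+\alpha)!}\left(L_{k}^{(\alpha)}(x)\right)^{2},\qquad x\geq0,
\end{equation}
is the probability density of a uniformly chosen eigenvalue of $\mathbf{HH}^{\dag}$, and
\begin{equation}\label{eq:L}
L_{k}^{(\alpha)}(x)=\sum_{j=0}^{k}\frac{(k+\alpha)!}{j!\,(\alpha+j)!\,(k-j)!}(-x)^{j}
\end{equation}
are the Laguerre polynomials.

Several evaluations of~(\ref{eq:T}) are available. Shin and Lee~\cite{ShinLee} wrote it as a nested finite sum of exponential integrals of various orders. Adibi and Vakili~\cite{Adibi} reported an expression by two polynomials, one of them multiplied by the exponential integral, with recursions for the coefficients. Wei~\cite{Wei} gave the coefficients explicitly, and the proof in~\cite{Wei} is the only one of those explicit formulas that we know. It splits off the term $-m\ln t$, shifts the variable, and evaluates a family of logarithmic integrals by incomplete Gamma functions. The outcome is a fourfold sum. The terms in $\ln t$ are then cancelled by two summation formulas, one being the Chu-Vandermonde identity. Further resummations give the coefficients, and $a_{0}$ is recovered by a limit involving the digamma function.

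In this paper, we replace all of these steps by one integration by parts, one polynomial division, and one telescoping sum. The formula is Wei's, and the devices are classical. Integration by parts against the tail was used for the capacity of diversity receivers by Alouini and Goldsmith~\cite{Alouini}, and the relevant integrals for a single monomial are tabulated in~\cite[3.353.5 and 4.337.5]{GR}. Splitting a Stieltjes transform by polynomial division is standard for functions of the second kind~\cite{Szego}, and it appears in a capacity calculation in~\cite[Appendix B]{Nafkha}. Our contribution is the observation that these devices, applied to the eigenvalue tail as a whole, lead directly to Wei's coefficients. We use no tabulated formula and no result of~\cite{Wei}.

Section~\ref{sec:main} states the result, Section~\ref{sec:proof} proves it, and Section~\ref{sec:con} discusses the scope of the argument.

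\section{Main Result}\label{sec:main}
With the convention that $1/r!=0$ for negative integers $r$, define
\begin{equation}\label{eq:c}
c_{ij}=\frac{n!\,m!\,(-1)^{i}(2nj+j-ni+n-m+1)}{j!\,(i-j)!\,(\alpha+1+j)!\,(\alpha+1+i-j)!\,(m-1-j)!\,(m-i+j)!}.
\end{equation}
In particular, $c_{ij}=0$ for $i<j$.

\begin{proposition}[Wei~\cite{Wei}]\label{p:1}
For all integers $1\leq m\leq n$ and all $t>0$, the mutual information~(\ref{eq:I}) has mean
\begin{equation}\label{eq:main}
\EI=\sum_{k=0}^{n+m-3}a_{k}t^{k}+\e^{t}\Ei(-t)\sum_{k=0}^{n+m-2}b_{k}t^{k},
\end{equation}
where $\Ei(-t)=-\int_{t}^{\infty}s^{-1}\e^{-s}\dd s$ and
\begin{align}
a_{0}&=\sum_{j=0}^{m-1}\sum_{i=j}^{2m-2}(i+\alpha)!\,c_{ij}\sum_{s=1}^{i+\alpha}\frac{1}{s},\label{eq:a0}\\
a_{k}&=\frac{(-1)^{k}}{k\,k!}\sum_{j=0}^{m-1}\sum_{i=k-\alpha+1}^{2m-2}\big((i+\alpha)!-k!\,(i+\alpha-k)!\big)c_{ij},&&1\leq k\leq d-1,\label{eq:ak}\\
b_{k}&=-\frac{(-1)^{k}m}{k!},&&0\leq k\leq\alpha,\label{eq:b1}\\
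b_{k}&=-\frac{(-1)^{k}}{k!}\sum_{j=0}^{m-1}\sum_{i=k-\alpha}^{2m-2}(i+\alpha)!\,c_{ij},&&\alpha<k\leq d.\label{eq:b2}
\end{align}
\end{proposition}

The proof also shows what the coefficients mean. The mean number of eigenvalues above $x\geq0$ has the form
\begin{equation}\label{eq:tail}
m\int_{x}^{\infty}p(y)\dd y=\e^{-x}Q(x),\qquad Q(x)=\sum_{r=0}^{d}q_{r}x^{r},
\end{equation}
and the four cases~(\ref{eq:a0})--(\ref{eq:b2}) amount to
\begin{equation}\label{eq:ab}
a_{k}=(-1)^{k}\sum_{r=k+1}^{d}(r-k-1)!\,q_{r},\qquad b_{k}=-(-1)^{k}q_{k}.
\end{equation}
Thus the second polynomial in~(\ref{eq:main}) is $-Q(-t)$, and it determines the first. Table~\ref{t:eg} gives three examples, of which the first two can be compared with~\cite[Table I]{Wei}.

\begin{table}[!t]
\caption{Examples of $\EI=\sum_{k}a_{k}t^{k}-\e^{t}\Ei(-t)\,Q(-t)$}\label{t:eg}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{cccc}
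\toprule
$(m,n)$ & $m\,\e^{x}p(x)$ & $Q(x)$ & $\sum_{k}a_{k}t^{k}$\\
\midrule
$(2,2)$ & $2-2x+x^{2}$ & $2+x^{2}$ & $1-t$\\
$(2,4)$ & $\frac{1}{6}\left(12x^{2}-6x^{3}+x^{4}\right)$ & $\frac{1}{6}\left(12+12x+6x^{2}-2x^{3}+x^{4}\right)$ & $\frac{1}{6}\left(20-6t-t^{2}-t^{3}\right)$\\
$(3,3)$ & $\frac{1}{4}\left(12-24x+24x^{2}-8x^{3}+x^{4}\right)$ & $\frac{1}{4}\left(12+12x^{2}-4x^{3}+x^{4}\right)$ & $\frac{1}{4}\left(10-10t-3t^{2}-t^{3}\right)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of the Main Result}\label{sec:proof}
There are two steps. In the first we prove~(\ref{eq:main}) with the coefficients~(\ref{eq:ab}). In the second we write these coefficients in terms of $c_{ij}$.

For the first step, all we need from~(\ref{eq:p}) is that
\begin{equation}\label{eq:w}
m\,p(x)=\e^{-x}\sum_{N=0}^{d}w_{N}x^{N}
\end{equation}
for some constants $w_{N}$. Let $Q$ be the polynomial with coefficients
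\begin{equation}\label{eq:q}
q_{r}=\frac{1}{r!}\sum_{N=r}^{d}N!\,w_{N}.
\end{equation}
Then $q_{r}-(r+1)q_{r+1}=w_{r}$, that is, $\left(\e^{-x}Q(x)\right)'=-m\,p(x)$. This proves~(\ref{eq:tail}). The product $\e^{-x}Q(x)\ln(1+x/t)$ vanishes at $x=0$ and at infinity, so integrating~(\ref{eq:T}) by parts gives
\begin{equation}\label{eq:S}
\EI=\int_{0}^{\infty}\frac{Q(x)}{x+t}\,\e^{-x}\dd x.
\end{equation}
Now divide $Q(x)$ by $x+t$. Since $x^{r}-(-t)^{r}=(x+t)\sum_{k=0}^{r-1}(-t)^{k}x^{r-k-1}$, we have
\begin{equation}\label{eq:div}
\frac{Q(x)}{x+t}=\sum_{k=0}^{d-1}(-t)^{k}\sum_{r=k+1}^{d}q_{r}x^{r-k-1}+\frac{Q(-t)}{x+t}.
\end{equation}
Against $\e^{-x}\dd x$ on $[0,\infty)$, the power $x^{r-k-1}$ integrates to $(r-k-1)!$, and $1/(x+t)$ integrates to $-\e^{t}\Ei(-t)$ by the substitution $s=x+t$. Hence~(\ref{eq:main}) holds with the coefficients~(\ref{eq:ab}).

For the second step, we identify the constants $w_{N}$.

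\begin{lemma}\label{l:1}
For $-\alpha\leq i\leq2m-2$, we have $w_{i+\alpha}=\sum_{j=0}^{m-1}c_{ij}$. In particular, $w_{N}=0$ for $N<\alpha$.
\end{lemma}
\begin{proof}
Put $\ell_{k}=L_{k}^{(\alpha+1)}(x)$ and $\ell_{-1}=0$. As in~\cite{Wei}, we expand the Christoffel-Darboux form of the density,
\begin{equation}\label{eq:CD}
m\,p(x)=\frac{m!}{(n-1)!}\,x^{\alpha}\e^{-x}\left(\ell_{m-1}^{2}-\ell_{m-2}\,\ell_{m}\right).
\end{equation}
This standard identity is derived from~(\ref{eq:p}) in the Appendix. By~(\ref{eq:L}), the coefficients of $(-x)^{j}$ in $\ell_{m}$, $\ell_{m-1}$, and $\ell_{m-2}$ are, respectively,
\begin{equation*}
(n+1)u_{j},\qquad(m-j)u_{j},\qquad\frac{(m-j)(m-1-j)}{n}u_{j},\qquad\text{where}\quad u_{j}=\frac{n!}{j!\,(\alpha+1+j)!\,(m-j)!}.
\end{equation*}
Taking degree $j$ from the first factor and degree $i-j$ from the second factor of each product in~(\ref{eq:CD}), we get
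\begin{equation*}
w_{i+\alpha}=\frac{m!}{n!}(-1)^{i}\sum_{j=0}^{m-1}(m-j)\,u_{j}u_{i-j}\big[n(m-i+j)-(n+1)(m-1-j)\big].
\end{equation*}
The bracket equals $2nj+j-ni+n-m+1$, so the term of index $j$, with the prefactor, is $c_{ij}$.
\end{proof}

We can now read off the coefficients, with $N=i+\alpha$ throughout. Inserting~(\ref{eq:q}) and Lemma~\ref{l:1} into $b_{k}=-(-1)^{k}q_{k}$ gives~(\ref{eq:b2}). For $k\leq\alpha$, the constants $w_{0},\dots,w_{k-1}$ vanish, so $k!\,q_{k}=q_{0}$. Setting $x=0$ in~(\ref{eq:tail}) shows that $q_{0}=m$, which gives~(\ref{eq:b1}).

Likewise, inserting~(\ref{eq:q}) into the first formula of~(\ref{eq:ab}) gives
\begin{equation}\label{eq:aw}
a_{k}=(-1)^{k}\sum_{N=k+1}^{d}N!\,w_{N}\sum_{r=k+1}^{N}\frac{(r-k-1)!}{r!}.
\end{equation}
For $k=0$ the inner sum is $\sum_{r=1}^{N}1/r$, and Lemma~\ref{l:1} gives~(\ref{eq:a0}). For $k\geq1$ it telescopes:
\begin{equation*}
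\sum_{r=k+1}^{N}\frac{(r-k-1)!}{r!}=\frac{1}{k}\sum_{r=k+1}^{N}\left(\frac{(r-1-k)!}{(r-1)!}-\frac{(r-k)!}{r!}\right)=\frac{N!-k!\,(N-k)!}{k\,k!\,N!}.
\end{equation*}
By Lemma~\ref{l:1}, this turns~(\ref{eq:aw}) into~(\ref{eq:ak}), and Proposition~\ref{p:1} is proved.\hfill$\square$

\section{Conclusion and Future Work}\label{sec:con}
The two polynomials in Wei's formula come from the quotient and the remainder in the division~(\ref{eq:div}). The logarithm is removed in~(\ref{eq:S}) before any term is integrated, so no multiple of $\ln t$ arises and none has to be cancelled. The constant $m$ in~(\ref{eq:b1}), obtained in~\cite{Wei} by hypergeometric summation, is the number of eigenvalues. The harmonic numbers in $a_{0}$ are the case $k=0$ of~(\ref{eq:aw}) and require no limit.

The first step makes no use of the Laguerre structure, and applies to every density on $[0,\infty)$ that is a polynomial times $\e^{-x}$. For a polynomial density on $[0,1]$, the same two operations apply to its polynomial tail, and the factor $-\e^{t}\Ei(-t)$ is replaced by $\int_{0}^{1}(x+t)^{-1}\dd x=\ln(1+1/t)$. This is relevant to the Jacobi channel, which is proposed for further study in~\cite{Wei}.

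We have not treated the higher moments of~(\ref{eq:I}). For these, a single integration by parts no longer removes the logarithm, and it would be interesting to know whether a comparably short argument exists.

\appendix[Derivation of the Christoffel-Darboux Form]
Write $L_{k}=L_{k}^{(\alpha)}(x)$. The confluent Christoffel-Darboux formula for the Laguerre polynomials~\cite[Sections 3.2 and 5.1]{Szego} reads
\begin{equation*}
\sum_{k=0}^{m-1}\frac{k!}{(k+\alpha)!}L_{k}^{2}=\frac{m!}{(n-1)!}\left(L_{m}L_{m-1}'-L_{m-1}L_{m}'\right).
\end{equation*}
Comparing coefficients in~(\ref{eq:L}) shows that $L_{k}'=-\ell_{k-1}$ and $L_{k}=\ell_{k}-\ell_{k-1}$ for $k\geq0$. Therefore
\begin{equation*}
L_{m}L_{m-1}'-L_{m-1}L_{m}'=-(\ell_{m}-\ell_{m-1})\ell_{m-2}+(\ell_{m-1}-\ell_{m-2})\ell_{m-1}=\ell_{m-1}^{2}-\ell_{m-2}\,\ell_{m},
\end{equation*}
and~(\ref{eq:p}) becomes~(\ref{eq:CD}).

\end{document}
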